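# Sharp comparison of directional and direction-free approximate solutions to convex set-valued equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far an approximate solution of a set-valued equilibrium problem, whose error vector may vary in the positive part of the $\varepsilon$-ball, is from being an approximate solution for a single error vector. The ordering cone is any closed convex cone in a normed space, and the constraint set is a convex body in $\mathbb R^m$. The objective map is cone-convex in its second variable and order bounded above, and its values become closed and convex when the cone is subtracted. Then one error vector of norm $O(\varepsilon^{1/(m+1)})$ suffices. If the values on the diagonal are nonpositive, the rate improves to $\varepsilon^{1/m}$ for $m\ge2$ and to $\varepsilon\log(1/\varepsilon)$ for $m=1$. Better rates hold in $p$-convex spaces. We find the worst case asymptotically, constant included, for every constraint set and every position of the solution. Under the diagonal condition with $m\geq 2$, the constant is largest exactly at the center of an ellipsoid and smallest exactly at the apex of a cone. The worst cases already occur in set optimization with the possibly less order relation.

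**Keywords** Approximate solution · Equilibrium problems · Nonsolid cone · Polar projection body · Set optimization problems

**Mathematics Subject Classification** 49K40 · 90C31 · 46B40 · 52A40

## 1 Introduction

Approximate solutions of vector problems are traditionally defined by fixing an error vector (Kutateladze 1979; see Gutiérrez et al. 2006 for a unified treatment of such concepts). For a set-valued equilibrium problem with objective $F$, constraint set $K$ and ordering cone $\mathcal C$, Anh et al. (2021) fix $e\in\operatorname{int}\mathcal C$ and require
$$0\in F(x,y)+\varepsilon e-\mathcal C\quad\forall y\in K. \tag{1}$$
Many natural cones, such as that of $L^p$ with $p<\infty$, have empty interior, and Anh et al. (2024) studied stability without solidness in reflexive spaces. Recently, Danh (2025) removed the direction from the definition. With $\mathbb B_+$ the positive part of the closed unit ball, his condition is
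$$0\in F(x,y)+\varepsilon\mathbb B_+-\mathcal C\quad\forall y\in K. \tag{2}$$

These works study the continuity of the solution maps and leave aside how the two concepts compare. The difference is an exchange of quantifiers: in (2) the error vector may change with $y$, whereas in (1) one vector serves every $y$. We therefore ask: *if $x$ satisfies (2), how small can a single error vector for $x$ be?*

For solid or finite-dimensional cones the loss is a constant factor (Remark 1). In general one has to find an order bound for infinitely many vectors. The related results known to us are either qualitative or restricted in dimension. Compact sets need not be order bounded (Wickstead 1975). Convex operators have good local order properties (Borwein 1982), but these give no rate in $\varepsilon$. For Lipschitz maps from $\mathbb R^m$ into $L^p$, the Sobolev embedding gives the rate $\varepsilon^{1-m/p}$, but only when $p>m$.

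We answer the question when $K\subset\mathbb R^m$ is a convex body and $F(x,\cdot)$ is cone-convex and order bounded above, with $F(x,y)-\mathcal C$ closed and convex. Our bounds hold for every closed convex cone and do not depend on the dimension of the image space. In $p$-convex spaces the exponent is $p/(m+p)$. If $F(x,x)\subset-\mathcal C$ and $m\ge2$, it is $p/(m+p-1)$, and the shape of $K$ enters through one affine invariant. Both the exponents and the constants are asymptotically optimal. To our knowledge, no such comparison was available, even for single-valued maps into $L^1$.

The proofs average the error vectors against a suitable measure on $K$. Measures that detect the minimum of an unknown convex function also appear in bandit optimization: Bubeck et al. (2015) use logarithmically spaced points on the line, and Lattimore (2020) uses surface measures and shadows of level sets. Their estimates are two-sided and do not aim at exact constants. Our scalar inequalities are related to that of Berwald (1947); see Langharst and Putterman (2022) for other weighted versions.

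Section 2 contains the definitions and the geometric lemmas. Section 3 proves the upper bounds. Section 4 applies them to set optimization and proves their optimality.

## 2 Preliminaries

Let $\mathbb Y$ be a normed space with closed unit ball $\mathbb B$, and let $\mathcal C\subset\mathbb Y$ be a closed convex cone with dual cone $\mathcal C^*$. Put $\mathbb B_+=\mathbb B\cap\mathcal C$. Let $K\subset\mathbb R^m$, $m\ge1$, be a convex body, that is, a compact convex set with nonempty interior. For $F:K\times K\rightrightarrows\mathbb Y$ with nonempty values, we consider the following problem.

(SEP): Find $x\in K$ such that $F(x,y)\cap\mathcal C\ne\emptyset$ for all $y\in K$.

Our estimates apply to each member of a parametric family separately, so we omit the parameter. Let $\mathrm{Sol}_+(\varepsilon)$ be the set of $x\in K$ satisfying (2).

**Definition 1** The *directional error* of $x\in K$ is
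$$\delta(x):=\inf\{\|u\| \mid u\in\mathcal C,\ 0\in F(x,y)+u-\mathcal C\ \ \forall y\in K\}\in[0,\infty].$$

Thus $\delta(x)$ is the infimum of the tolerances for which (1) holds with some $e\in\mathbb B_+$, which may depend on $x$. Clearly $x\in\mathrm{Sol}_+(\varepsilon)$ whenever $\varepsilon>\delta(x)$. We look for the converse.

**Remark 1** If $e\in\operatorname{int}\mathcal C$, then $\mathbb B_+\subset ce-\mathcal C$ for some $c>0$, so (2) implies (1) with tolerance $c\varepsilon$. If $\mathcal C$ spans a space of finite dimension $n\geq1$, let $b_0$ be the centroid of $\mathbb B_+$. By Minkowski's centroid inequality, $b_0+(b_0-b)/n\in\mathbb B_+$ for all $b\in\mathbb B_+$. Hence $e=(n+1)b_0/n$ belongs to $\mathbb B_+$ and $\mathbb B_+\subset ne-\mathcal C$, which gives $\delta(x)\le n\varepsilon$ on $\mathrm{Sol}_+(\varepsilon)$.

**Definition 2** (See Kuroiwa et al. 1997) A map $G:K\rightrightarrows\mathbb Y$ is *upper $\mathcal C$-convex* if, for all $y_1,y_2\in K$ and $t\in[0,1]$,
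$$G(ty_1+(1-t)y_2)\subset tG(y_1)+(1-t)G(y_2)-\mathcal C.$$

For single-valued maps this is the usual $\mathcal C$-convexity.

**Definition 3** Let $1\le p<\infty$. The pair $(\mathbb Y,\mathcal C)$ is *$p$-convex* if for any $u_1,\dots,u_n\in\mathcal C$ there is $v\in\mathcal C$ such that
$$\|v\|^p\le\sum_i\|u_i\|^p\quad\text{and}\quad\phi(v)^p\ge\sum_i\phi(u_i)^p\quad\forall\phi\in\mathcal C^*.$$

**Remark 2** *Every* pair $(\mathbb Y,\mathcal C)$ is $1$-convex, with $v=\sum u_i$. A Banach lattice with $p$-convexity constant one (Lindenstrauss and Tzafriri 1979), such as $L^r$ with $r\ge p$, is $p$-convex. Indeed, $v=(\sum u_i^p)^{1/p}$ dominates $\sum a_iu_i$ whenever $\|a\|_{p'}\le1$.

Throughout, $p\in[1,\infty)$ is fixed, $t_+=\max\{t,0\}$ and $q:=m+p-1$. For an integer $d\ge1$ we write $\binom{d+p}{d}=(p+1)\cdots(p+d)/d!$, so that
$$\int_0^\rho pt^{p-1}(\rho-t)^d\,dt=\binom{d+p}{d}^{-1}\rho^{d+p}. \tag{3}$$
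We set
$$A:=\binom{m+p}{m},\qquad B:=\frac{q}{m-1}\binom{q}{m-1}\quad(m\ge2).$$
For $p=1$ these are $A=m+1$ and $B=m^2/(m-1)$.

Let $\kappa_m$ be the volume of the Euclidean unit ball of $\mathbb R^m$. For $m\ge2$ and $\theta\in S^{m-1}$, let $P_\theta$ be the orthogonal projection onto $\theta^\perp$. For a convex body $L$, put $\pi_L(\theta)=\operatorname{vol}_{m-1}(P_\theta L)$. If $0\in L$, let $r_L(\theta)=\max\{r\ge0\mid r\theta\in L\}$.

**Definition 4** For $x\in K$ and $m\ge2$, let
$$J(K,x):=\int_{S^{m-1}}\frac{r_{K-x}(\theta)^{m-1}}{\pi_K(\theta)}\,d\theta .$$
For $m=1$, let $J(K,x)=1$ if $x$ is an endpoint of $K$, and $J(K,x)=2$ otherwise.

The polar projection body $\Pi^*K$ has radial function $1/\pi_K$. Hence $J/m$ is a dual mixed volume of $K-x$ and $\Pi^*K$ (Lutwak 1975). Writing $N_L(z)=|z|\,\pi_L(z/|z|)$, we obtain in polar coordinates
$$\int_L\frac{dz}{N_L(z)}=\frac{J(L,0)}{m-1}\qquad(0\in L,\ m\ge2). \tag{4}$$

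**Lemma 1** (See Petty 1971) *For $m\ge2$, one has $\operatorname{vol}(K)^{m-1}\operatorname{vol}(\Pi^*K)\le(\kappa_m/\kappa_{m-1})^m$, with equality if and only if $K$ is an ellipsoid.*

The lower bound in the next lemma uses the chord estimate behind Zhang's projection inequality (see Gardner and Zhang 1998).

**Lemma 2** *For $m\ge2$ and $x\in K$,*
$$1\le J(K,x)\le m\kappa_m/\kappa_{m-1}.$$
*Equality holds on the left if and only if $K$ is the convex hull of $x$ and an $(m-1)$-dimensional convex set, that is, a cone with apex $x$. It holds on the right if and only if $K$ is an ellipsoid with center $x$.*

*Proof* Let $x=0$, and let $h_K$ and $S_K$ be the support function and the surface area measure of $K$ (Schneider 2014). Since $\langle z,n\rangle_+\le h_K(n)$ for $z\in K$, Cauchy's projection formula gives
$$r_K(\theta)\pi_K(\theta)=\int\langle r_K(\theta)\theta,n\rangle_+\,dS_K(n)\le\int h_K\,dS_K=m\operatorname{vol}K. \tag{5}$$
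Therefore $J\ge\int r_K^m\,d\theta/(m\operatorname{vol}K)=1$.

Suppose that $J=1$. Then (5) is an equality for almost every $\theta$ with $r_K(\theta)>0$. Fix $n_0\in\operatorname{supp}S_K$ with $h_K(n_0)>0$. For those $\theta$, the point $r_K(\theta)\theta$ lies in the hyperplane $H=\{z\mid\langle z,n_0\rangle=h_K(n_0)\}$. So $K$ has the same volume as its closed subset $\operatorname{conv}(\{0\}\cup(K\cap H))$, and the two sets coincide. Conversely, for a cone with apex $0$, the function $h_K$ vanishes $S_K$-almost everywhere off the normal of the base. Hence (5) is an equality whenever $r_K(\theta)>0$.

By Hölder's inequality and Lemma 1,
$$J\le(m\operatorname{vol}K)^{(m-1)/m}(m\operatorname{vol}\Pi^*K)^{1/m}\le m\kappa_m/\kappa_{m-1}.$$
Equality holds exactly when $K$ is an ellipsoid and a dilate of the origin-symmetric body $\Pi^*K$. This characterizes the ellipsoids centered at $0$. □

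We now bound the supremum of a concave function by its positive part. We write $\|\cdot\|_\mu$ for the norm of $L^p(\mu)$. Part (a) with $a=0$ and $T=K$ is the limiting case of Berwald's inequality. Part (b) is the main tool of the paper.

**Lemma 3** *Let $T\subset K$ be a convex body and $a\ge0$. Let $g:K\to\mathbb R$ be concave, with $g\ge-a$ on $T$ and $\rho:=\sup_Kg\in\,]0,\infty[$.*

(a) *If $d\mu=A\,dz/\operatorname{vol}T$ on $K$, then $\rho^{m+p}\le\|g_+\|_\mu^p(\rho+a)^m$.*

(b) *Let $m\ge2$, $0\in K$ and $g(0)\ge0$. If $d\mu=(m-1)B\,dz/N_T(z)$ on $K$, then $\rho^{q}\le\|g_+\|_\mu^p(\rho+a)^{m-1}$.*

(c) *Let $m=1$, $T=K\ni0$, $g(0)\ge0$ and $\tau\in\,]0,1[$. Let $\mu_\tau$ be the measure $p\,ds/s$ on $[\tau,1]$ plus a unit mass at $\tau$. Let $\mu$ be the sum of the images of $\mu_\tau$ under the maps $s\mapsto sb$, where $b$ runs over the nonzero endpoints of $K$. Then $\rho\le\|g_+\|_\mu+\tau(\rho+a)$.*

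*Proof* By a passage to the limit, it suffices to prove each inequality with $\rho=g(y)>0$ for an arbitrary $y\in K$. For $0<t<\rho$, put
$$\beta_t=\frac{\rho-t}{\rho+a},\qquad L_t=(1-\beta_t)y+\beta_tT .$$
By concavity, $g\ge t$ on $L_t$.

(a) We have $\int_Kg_+^p\,dz\ge\operatorname{vol}T\int_0^\rho pt^{p-1}\beta_t^m\,dt$. Now apply (3).

(b) For $z\in K\setminus\{0\}$, define $\hat g(z)=\sup\{g_+(sz)\mid s\ge1,\ sz\in K\}$. For $t>0$, the set $\{\hat g>t\}$ is, up to the origin, the convex hull of $0$ and $\{g>t\}$. So $\hat g$ is measurable. We first show that
$$\int_K\frac{g_+^p}{N_T}\,dz\ge\frac{m-1}{q}\int_K\frac{\hat g^{\,p}}{N_T}\,dz. \tag{6}$$
Fix $\theta$ with $R=r_K(\theta)>0$. The concave function $s\mapsto g(s\theta)$ is nondecreasing on $]0,s^*[$ and nonincreasing on $]s^*,R[$ for some $s^*\in[0,R]$. Let $t^*\ge0$ be its supremum. On $]s^*,R[$ we have $\hat g(s\theta)=g_+(s\theta)$. On $]0,s^*[$ we have $\hat g(s\theta)\le t^*$, and also $g(s\theta)\ge t^*s/s^*$ because $g(0)\ge0$. Thus
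$$\int_0^{s^*}g_+(s\theta)^ps^{m-2}\,ds\ge\frac{(t^*)^p(s^*)^{m-1}}q\ge\frac{m-1}q\int_0^{s^*}\hat g(s\theta)^ps^{m-2}\,ds.$$
Since $(m-1)/q\le1$, integration in polar coordinates yields (6).

Next, $\hat g\ge t$ on $L_t'\setminus\{0\}$, where $L_t'=\operatorname{conv}(\{0\}\cup L_t)$. Moreover, $N_{L_t'}\ge N_{L_t}=\beta_t^{m-1}N_T$. By (4) and Lemma 2, applied to $L_t'$,
$$\int_{L_t'}\frac{dz}{N_T(z)}\ge\beta_t^{m-1}\frac{J(L_t',0)}{m-1}\ge\frac{\beta_t^{m-1}}{m-1}.$$
Combining this with (6) and (3), we get
$$\int_K\frac{g_+^p}{N_T}\,dz\ge\frac1q\int_0^\rho pt^{p-1}\beta_t^{m-1}\,dt=\frac{1}{(m-1)B}\,\frac{\rho^q}{(\rho+a)^{m-1}}.$$

(c) Write $y=s_0b$, where $b$ is a nonzero endpoint and $s_0\in[0,1]$. If $s_0\ge\tau$, then $g(sb)\ge\rho s/s_0$ on $[0,s_0]$. Hence
$$\|g_+\|_\mu^p\ge\rho^p\big(1-(\tau/s_0)^p\big)+\rho^p(\tau/s_0)^p=\rho^p.$$
If $s_0<\tau$, then $\tau b=(1-\beta)y+\beta b$ with $0\le\beta\le\tau$. Hence $\|g_+\|_\mu\ge g(\tau b)\ge\rho-\tau(\rho+a)$. □

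## 3 Directional errors of approximate solutions to set-valued equilibrium problems

Fix $x\in K$. We use the following hypotheses.

(H1) $F(x,y)-\mathcal C$ is closed and convex for every $y\in K$.

(H2) $F(x,\cdot)$ is upper $\mathcal C$-convex.

(H3) There is $w\in\mathcal C$ with $\|w\|\le M$ such that $F(x,y)\subset w-\mathcal C$ for every $y\in K$.

(H4) $F(x,x)\subset-\mathcal C$.

Hypothesis (H1) holds for weakly compact convex values, and (H4) holds under the usual equilibrium condition $F(x,x)=\{0\}$. For $\phi\in\mathcal C^*$, put
$$g_\phi(y)=-\sup\{\phi(z)\mid z\in F(x,y)\},\qquad\rho_\phi=\sup_Kg_\phi.$$
Under (H2) and (H3), $g_\phi$ is real-valued and concave, and $g_\phi\ge-\phi(w)$. Under (H4), $g_\phi(x)\ge0$. Under (H1), the separation theorem gives
$$0\in F(x,y)+u-\mathcal C\iff g_\phi(y)\le\phi(u)\quad\forall\phi\in\mathcal C^*. \tag{7}$$
In particular, $\rho_\phi\le\varepsilon\|\phi\|$ if $x\in\mathrm{Sol}_+(\varepsilon)$.

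The measures in Lemma 3 do not depend on $g$. This allows us to treat all $\phi$ with one error vector.

**Lemma 4** *Let $(\mathbb Y,\mathcal C)$ be $p$-convex, $x\in\mathrm{Sol}_+(\varepsilon)$, and $w\in\mathcal C$ with $\|w\|\le M$. Assume that* (H1) *holds and that every $g_\phi$ is real-valued and concave. Let $\mu$ be a finite measure on $K$ that is absolutely continuous apart from finitely many atoms.*

(a) *Let $\alpha>0$ and $\beta\in\,]0,1[$. If $\rho_\phi\le\alpha\|(g_\phi)_+\|_\mu+\beta(\rho_\phi+\phi(w))$ whenever $\rho_\phi>0$, then*
$$(1-\beta)\delta(x)\le\alpha\mu(K)^{1/p}\varepsilon+\beta M.$$

(b) *Let $d>0$. If $\rho_\phi^{d+p}\le\|(g_\phi)_+\|_\mu^p(\rho_\phi+\phi(w))^d$ whenever $\rho_\phi>0$, then $\delta(x)<\infty$ and*
$$\delta(x)^{d+p}\le\mu(K)\,\varepsilon^p(\delta(x)+M)^d.$$

*Proof* (a) Fix $\eta>0$ with $\beta+\alpha\eta<1$. We claim that there are finitely many points $y_i\in K$ and weights $\mu_i\ge0$, with $\sum\mu_i=\mu(K)$, such that
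$$\mu(L)\le\sum_{y_i\in L}\mu_i+\eta^p\quad\text{for every convex }L\subset K. \tag{8}$$
To see this, keep the atoms of $\mu$ and partition $\mathbb R^m$ into cubes of side $s$. Move the remaining mass of each cube to one point of $K$ in that cube. If a cube meets $L$ and its chosen point is not in $L$, then the cube lies within distance $s\sqrt m$ of $\partial L$. This neighborhood of $\partial L$ has volume $O(s)$, uniformly over convex $L\subset K$, by Steiner's formula and the monotonicity of surface area. Absolute continuity now gives (8) for small $s$.

Choose $u_i\in\varepsilon\mathbb B_+$ with $0\in F(x,y_i)+u_i-\mathcal C$. Let $v$ be given by Definition 3 for the vectors $\mu_i^{1/p}u_i$. Then $\|v\|\le\mu(K)^{1/p}\varepsilon$. If $\rho_\phi>0$, we apply (8) to the sets $\{g_\phi>t\}$, $0<t<\rho_\phi$, and use (7) to obtain
$$\|(g_\phi)_+\|_\mu^p\le\sum_i\mu_i\,g_\phi(y_i)_+^p+\eta^p\rho_\phi^p\le\phi(v)^p+\eta^p\rho_\phi^p.$$
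Hence $\|(g_\phi)_+\|_\mu\le\phi(v)+\eta\rho_\phi$, and the assumption yields
$$\rho_\phi\le\phi(u),\qquad\text{where }u=\frac{\alpha v+\beta w}{1-\beta-\alpha\eta}\in\mathcal C.$$
This inequality is trivial when $\rho_\phi\le0$. By (7), $\delta(x)\le\|u\|$. Let $\eta\to0$.

(b) Put $s=p/(d+p)$. For $t\in\,]0,1]$, the weighted arithmetic–geometric mean inequality gives
$$\rho_\phi\le\|(g_\phi)_+\|_\mu^s(\rho_\phi+\phi(w))^{1-s}\le s\,t^{-d/p}\|(g_\phi)_+\|_\mu+(1-s)t\,(\rho_\phi+\phi(w)).$$
By (a), $\delta:=\delta(x)$ is finite and
$$\delta\le s\,t^{-d/p}\mu(K)^{1/p}\varepsilon+(1-s)t(\delta+M).$$
If $\delta>0$, the choice $t=\delta/(\delta+M)$ gives $\delta\le t^{-d/p}\mu(K)^{1/p}\varepsilon$, as required. □

**Theorem 1** *Assume that*

(i) *$(\mathbb Y,\mathcal C)$ is $p$-convex, which is automatic for $p=1$;*

(ii) *$x\in\mathrm{Sol}_+(\varepsilon)$ and* (H1)–(H3) *hold at $x$.*

*Then $\delta(x)$ is finite and*
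$$\delta(x)^{m+p}\le A\,\varepsilon^p\,(\delta(x)+M)^m. \tag{9}$$

*Proof* Apply Lemma 3(a) to $g_\phi$ with $T=K$ and $a=\phi(w)$. Then apply Lemma 4(b) with $d=m$ and $\mu(K)=A$. □

The equilibrium condition saves one dimension and makes the shape of $K$ relevant.

**Theorem 2** *Assume that*

(i) *$(\mathbb Y,\mathcal C)$ is $p$-convex;*

(ii) *$x\in\mathrm{Sol}_+(\varepsilon)$ and* (H1)–(H4) *hold at $x$.*

*Then $\delta(x)$ is finite. If $m\ge2$, one has*
$$\delta(x)^{m+p-1}\le B\,J(K,x)\,\varepsilon^p\,(\delta(x)+M)^{m-1}. \tag{10}$$
*If $m=1$, one has, for every $\tau\in\,]0,1[$,*
$$(1-\tau)\delta(x)\le\tau M+\varepsilon\big[J(K,x)\,(1+p\log(1/\tau))\big]^{1/p}. \tag{11}$$

*Proof* Translate $K$ so that $x=0$, and take $T=K$ and $a=\phi(w)$. For $m\ge2$, the measure in Lemma 3(b) has mass $BJ(K,0)$ by (4), and Lemma 4(b) applies with $d=m-1$. For $m=1$, the measure in Lemma 3(c) has mass $J(K,0)(1+p\log(1/\tau))$, and Lemma 4(a) applies with $\alpha=1$ and $\beta=\tau$. □

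By Lemma 2, $J(K,x)$ may be replaced in (10) by $m\kappa_m/\kappa_{m-1}$. The estimates are then uniform over all constraint sets of dimension $m$.

**Remark 3** The common bound in (H3) can be replaced by pointwise bounds, at the cost of a constant. Suppose that for each $y\in K$ there is $w_y\in M\mathbb B_+$ with $F(x,y)\subset w_y-\mathcal C$. Let $T\subset K$ be a simplex of maximal volume, and let $w$ be the sum of the vectors $w_y$ over its vertices. By concavity, $g_\phi\ge-\phi(w)$ on $T$. Since $K$ lies in a translate of $-mT$, we have $\operatorname{vol}K\le m^m\operatorname{vol}T$ and $\pi_K\le m^{m-1}\pi_T$.

Lemmas 3 and 4 therefore give (9)–(11) with $(m+1)M$ in place of $M$, and with the extra factors $m^m$ in (9) and $m^{m-1}$ in (10). If $\mathbb Y$ is a Banach space and $\mathcal C-\mathcal C=\mathbb Y$, the Krein–Šmulian theorem provides such pointwise bounds for every norm-bounded single-valued map.

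The next two examples show that the hypotheses are needed. In both, $\mathbb Y=\ell^1$ with its usual cone and unit vectors $e_j$.

**Example 1** Convexity cannot be replaced by Lipschitz continuity. Let $K=[0,1]$, $\chi(s)=(1-|2s-1|)_+$, and
$$f(y)=-\frac1n\sum_{j=1}^n\chi(ny-j+1)e_j,\qquad F(x,y)=\{f(y)-f(x)\}.$$
The map $f$ is $2$-Lipschitz, and (H1), (H3) and (H4) hold at $x=0$ with $M=0$. We have $0\in\mathrm{Sol}_+(1/n)$, but $\delta(0)=1$.

**Example 2** For set-valued maps, order bounds cannot be replaced by compact values and norm bounds. Divide $K=[0,1]^2$ into $n=N^2$ equal squares with centers $y_j$. Define affine maps $z^k:K\to\operatorname{span}\{e_1,\dots,e_n\}$ by
$$z^k_k(y)=-\frac1n,\qquad z^k_j(y)=\frac1n\Big(-1+2\,\frac{\langle y-y_j,\,y_k-y_j\rangle}{|y_k-y_j|^2}\Big)\quad(j\ne k).$$
Let $F(x,y)=\operatorname{conv}\{z^1(y),\dots,z^n(y)\}$. Then (H1) and (H2) hold, and the values are compact. Since $\sum_{j\ne k}|y_k-y_j|^{-1}\le8n$, each $z^k$ is $16$-Lipschitz and bounded in norm by $24$.

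On the $k$th square we have $z^k_j\ge0$ for $j\ne k$, because $\|\xi\|_1\le|\xi|^2$ for $\xi\in\mathbb Z^2$. Hence $\mathrm{Sol}_+(1/n)=K$. However, every element of $F(x,y_j)$ has $j$th coordinate $-1/n$, so $\delta(x)\ge1$.

## 4 Application to set optimization problems

Let $Q:K\rightrightarrows\mathbb Y$ have nonempty values, and consider

(SOP): $\min Q(y)$ subject to $y\in K$,

with the possibly less order relation of Jahn and Ha (2011). The ideally approximate solutions of Danh (2025) are the elements of $\mathrm{Sol}_+(\varepsilon)$ for $F(x,y)=Q(y)-Q(x)$.

**Corollary 1** *Let $(\mathbb Y,\mathcal C)$ be $p$-convex and $x\in\mathrm{Sol}_+(\varepsilon)$. Assume that*

(i) *$Q$ is upper $\mathcal C$-convex with weakly compact convex values;*

(ii) *$Q(K)-Q(x)\subset w-\mathcal C$ for some $w\in\mathcal C$ with $\|w\|\le M$.*

*Then* (9) *holds. If $Q(x)$ is a singleton, then* (10) *or* (11) *holds, according as $m\ge2$ or $m=1$.*

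*Proof* Hypotheses (H1) and (H3) are immediate. Hypothesis (H2) follows from (i) and $Q(x)\subset tQ(x)+(1-t)Q(x)$. If $Q(x)$ is a singleton, then $F(x,x)=\{0\}$. □

**Example 3** Let $c(y,\xi)$ be a random cost that is convex and continuous in $y\in K$ and integrable in $\xi$. Suppose that $c(y,\cdot)-c(x,\cdot)\le w$ for all $y$, where $w\ge0$ is integrable. For $Q(y)=\{c(y,\cdot)\}\subset L^1$, the two errors of $x$ are
$$\varepsilon=\sup_{y\in K}\mathbb E\,\big(c(x,\xi)-c(y,\xi)\big)_+,\qquad\delta=\mathbb E\,\Big(c(x,\xi)-\min_{y\in K}c(y,\xi)\Big).$$
These are the regret against a fixed competitor and the regret against perfect information. For $m=2$, Corollary 1 and Lemma 2 give
$$\delta^2\le4\pi\,\varepsilon\,(\delta+\mathbb Ew).$$
By the next theorem, $4\pi$ is optimal at the center of a disc. At a vertex of a triangle the optimal constant is $4$.

Fix $K$, $x\in K$ and $p$. Let $\omega(\varepsilon)$ be the supremum of $\delta(x)$ over all $p$-convex pairs $(\mathbb Y,\mathcal C)$ and all maps $F$ for which $x\in\mathrm{Sol}_+(\varepsilon)$ and (H1)–(H3) hold with $M=1$. Let $\omega_0(\varepsilon)$ be the same supremum under the additional hypothesis (H4).

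**Theorem 3** *For every convex body $K\subset\mathbb R^m$, every $x\in K$ and every $p\in[1,\infty)$, as $\varepsilon\downarrow0$,*

(a) $\omega(\varepsilon)\sim(A\,\varepsilon^p)^{1/(m+p)}$;

(b) $\omega_0(\varepsilon)\sim(B\,J(K,x)\,\varepsilon^p)^{1/(m+p-1)}$ *if $m\ge2$;*

(c) $\omega_0(\varepsilon)\sim\varepsilon\,\big(p\,J(K,x)\log(1/\varepsilon)\big)^{1/p}$ *if $m=1$.*

*The same asymptotics hold if the suprema are restricted to problems* (SOP) *in $L^p[0,1]$ with Lipschitz objective. In* (a) *the values can be taken to be translates of one segment, and in* (b) *and* (c) *singletons.*

*Proof* Inequalities (9) and (10) force $\delta(x)\to0$ uniformly as $\varepsilon\to0$, so they give the upper estimates in (a) and (b). For (c), take $\tau=\varepsilon$ in (11).

The lower estimates share one construction. Let $\Omega$ be a compact metric space with a finite, nonzero, nonatomic Borel measure $\nu$. Then $L^p(\nu)$ is lattice isometric to $L^p[0,1]$. Let $g:\Omega\times K\to\mathbb R$ be continuous, and concave and uniformly Lipschitz in its second variable, with $g(\cdot,x)\le0$. Put
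$$f(y)=-g(\cdot,y),\qquad Q(y)=f(y)-[0,1]f(x).$$
Since $f(x)\ge0$, we have $F(x,y)-\mathcal C=f(y)-\mathcal C$. Thus (H1) and (H2) hold, and (H3) holds for any $w\ge0$ in $L^p(\nu)$ that dominates $-g$. Moreover,
$$x\in\mathrm{Sol}_+(\varepsilon)\iff\sup_{z\in K}\|g(\cdot,z)_+\|_\nu\le\varepsilon,\qquad\delta(x)=\Big\|\max_{z\in K}g(\cdot,z)_+\Big\|_\nu.$$
The last identity follows by using a countable dense subset of $K$. If $g(\cdot,x)=0$, then $Q$ is single-valued and (H4) holds.

We may assume that $x=0$. Fix $\eta\in\,]0,1[$, which will tend to $0$ at the end.

(a) Choose a compact set $\Omega\subset\operatorname{int}K\setminus\{0\}$ with $\operatorname{vol}\Omega\ge(1-\eta)\operatorname{vol}K$, and let $\nu$ be normalized volume on $\Omega$. For small $h>0$, put
$$g(\xi,z)=h-\gamma_{K-\xi}(z-\xi),$$
where $\gamma_L$ is the gauge of $L$. Then $g\ge-1$, $g(\cdot,0)\le0$ and $\delta(0)=h$.

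If $g(\xi,z)>t>0$, then $z\in(1-s)\xi+sK$ with $s=h-t$. For fixed $z$, such points $\xi$ form a set of volume at most $(s/(1-h))^m\operatorname{vol}K$. By (3), for small $h$,
$$\|g(\cdot,z)_+\|_\nu^p\le(1-\eta)^{-2}h^{m+p}/A.$$
Given a small $\varepsilon$, choose $h$ so that the right side equals $\varepsilon^p$. Then $\omega(\varepsilon)^{m+p}\ge(1-\eta)^2A\varepsilon^p$.

In (b) and (c) we use the concave function
$$\psi(s)=\min\{s,\ (1+\eta-s)/\eta\}.$$
It satisfies $\psi(0)=0$, $\max\psi=\psi(1)=1$, $\psi(s)\le s$ and $|\psi(s)|\le|s|/\eta$. It is positive exactly on $]0,1+\eta[$.

(b) We proceed in three steps.

⋄ *An angular estimate.* Choose a convex body $K'\supset K$ with $0\in\operatorname{int}K'$ and $\pi_{K'}\le(1+\eta)\pi_K$. Let $D=\max_{k\in K'}|k|$, and define
$$\gamma_\theta(z)=\min_{c\in\mathbb R}\gamma_{K'}(z-c\theta).$$
This function is continuous in $(\theta,z)$ and sublinear in $z$. It vanishes on $\mathbb R\theta$ and takes values in $[0,1]$ on $K$. For $\sigma\in S^{m-1}$, put
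$$\Theta_t(\sigma)=\{\theta\in S^{m-1}\mid\langle\theta,\sigma\rangle>0,\ \gamma_\theta(\sigma)\le t\}.$$
Let $tD<1$ and $\theta\in\Theta_t(\sigma)$. Then $\sigma=tk+c\theta$ for some $k\in K'$ and $c\in\mathbb R$. It follows that $|\theta-\sigma|\le\sqrt2Dt$ and, since $0\in K'$,
$$\frac{\theta}{\langle\theta,\sigma\rangle}=\sigma-\frac{tP_\sigma k}{1-t\langle k,\sigma\rangle}\in\sigma-\frac t{1-tD}P_\sigma K'.$$
Radial projection from the tangent hyperplane $\sigma+\sigma^\perp$ to the sphere does not increase area. Hence $\Theta_t(\sigma)$ has measure at most $(t/(1-tD))^{m-1}\pi_{K'}(\sigma)$.

Since $\pi_K$ is positive and uniformly continuous, there is $t_0>0$, independent of $\sigma$, such that
$$\int_{\Theta_t(\sigma)}\frac{d\theta}{\pi_K(\theta)}\le(1+\eta)^2t^{m-1}\qquad(0<t\le t_0).$$
By (3), for $0<\lambda\le t_0$,
$$\int_{\langle\theta,\sigma\rangle>0}(\lambda-\gamma_\theta(\sigma))_+^p\,\frac{d\theta}{\pi_K(\theta)}\le(1+\eta)^2\binom q{m-1}^{-1}\lambda^q. \tag{12}$$

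⋄ *The measure.* Choose finitely many disjoint compact sets $E_j\subset S^{m-1}$ and numbers $R_j>r_0>0$ with $R_j\le r_K$ on $E_j$. Let $\nu_j$ be the measure $p\,r^{m-2}dr$ on $[r_0,R_j]$ plus a mass $R_j^{m-1}$ at $R_j$. Direct integration gives
$$\int_{[s,\infty[}r^{-q}\,d\nu_j(r)\le s^{-p}\qquad\forall s>0. \tag{13}$$
Put $\Omega=\bigcup_jE_j\times[r_0,R_j]$, and let $\nu$ equal $(d\theta/\pi_K(\theta))\otimes\nu_j$ on the $j$th piece.

The mass of $\nu_j$ tends to $qR_j^{m-1}/(m-1)$ as $r_0\to0$. By approximating $r_K$ from below with simple functions and using inner regularity, we can therefore make these choices so that
$$V:=\nu(\Omega)\ge(1-\eta)\frac q{m-1}J(K,0). \tag{14}$$

⋄ *The objective.* For small $h>0$, put
$$g(\theta,r,z)=h\,\psi\big(\langle z,\theta\rangle/r\big)-\gamma_\theta(z).$$
Then $g(\theta,r,0)=0$, the maximum over $K$ equals $h$ and is attained at $r\theta$, and $g\ge-(1+\eta)$.

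Fix $z=s\sigma\in K$ with $s>0$ and $\sigma\in S^{m-1}$. Wherever $g(\theta,r,z)>0$, we have
$$0<s\langle\sigma,\theta\rangle<(1+\eta)r,\qquad g(\theta,r,z)\le s\big(h/r-\gamma_\theta(\sigma)\big).$$
In particular, $\theta\in\Theta_{h/r_0}(\sigma)$. For $h$ small, uniformly in $\sigma$, this set meets at most one $E_j$, and $\langle\sigma,\theta\rangle\ge1/(1+\eta)$ on it. Thus $r\ge s/(1+\eta)^2$. Integrating first in $\theta$ by (12), and then in $r$ by (13), we obtain
$$\int_\Omega g(\cdot,z)_+^p\,d\nu\le(1+\eta)^{2p+2}\binom q{m-1}^{-1}h^q.$$

Now replace $g$ by $g/(1+\eta)$ and $\nu$ by $\nu/V$. Then (H3) holds with $w=1$, we have $\delta(0)=h/(1+\eta)$, and $0\in\mathrm{Sol}_+(\varepsilon)$ for
$$\varepsilon^p=(1+\eta)^{p+2}\binom q{m-1}^{-1}\frac{h^q}V.$$
Every small $\varepsilon$ arises in this way. By (14),
$$\omega_0(\varepsilon)^q\ge(1-\eta)(1+\eta)^{-p-q-2}BJ(K,0)\,\varepsilon^p.$$

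(c) Let $E$ be the set of nonzero endpoints of $K$, which has $J=J(K,0)$ elements. For $\tau\in\,]0,1[$, take $\Omega=E\times[\tau,1]$ with the measure $p\,dr/r$ on each piece, and put $g(b,r,z)=\psi(z/(br))$.

Then $g(b,r,0)=0$ and $\max_zg(b,r,z)=1$, so $\delta(0)^p=pJ\log(1/\tau)$. For $z=sb$ with $0<s\le1$, only the piece indexed by $b$ contributes to the positive part, and
$$\|g(\cdot,z)_+\|_\nu^p\le\int_{s/(1+\eta)}^\infty\Big(\frac sr\Big)^p\frac{p\,dr}r=(1+\eta)^p.$$
Also $|g|\le c/r$, with $c$ depending only on $K$ and $\eta$, and the function $c/r$ has norm at most $2c/\tau$. Multiplying $g$ by $\tau/(2c)$ therefore gives a problem with $M=1$ and $\varepsilon=(1+\eta)\tau/(2c)$. Hence
$$\omega_0(\varepsilon)\ge\frac{\varepsilon}{1+\eta}\big(pJ\log(1/\tau)\big)^{1/p},$$
and $\log(1/\tau)\sim\log(1/\varepsilon)$ as $\varepsilon\downarrow0$.

Letting $\eta\to0$ in the three cases completes the proof. □

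Lemma 2 now identifies the extreme positions of a solution.

**Corollary 2** *Let $m\ge2$ and $p\in[1,\infty)$. Among all convex bodies $K\subset\mathbb R^m$ and points $x\in K$, the limit*
$$\lim_{\varepsilon\downarrow0}\ \omega_0(\varepsilon)^{m+p-1}/\varepsilon^p$$
*has minimum $B$, attained exactly when $K$ is a cone with apex $x$. It has maximum $Bm\kappa_m/\kappa_{m-1}$, attained exactly when $K$ is an ellipsoid with center $x$.*

**Remark 4** For $p=1$, Theorem 3 gives the worst case over all ordered normed spaces. It shows that the concept of Danh (2025) is not equivalent up to a constant factor to the directional one, even for single-valued convex problems on an interval. Under (H1)–(H3), however, the two concepts always differ by at most a Hölder change of tolerance. The optimal exponent depends on the number of decision variables and on $p$, and not on the number of criteria.
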